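# Little RAM, Little Proof: Regret Under Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent can save memory by randomly rounding its weights to a grid of spacing $\epsilon$. Sculley, Golovin, and Young proved that this adds at most $2\epsilon\|\nabla c\|_1$ per round to the standard regret bound, in expectation, where $\|\nabla c\|_1$ bounds the $\ell_1$ norm of the gradients. The setting is a fixed sequence of convex costs, non-increasing learning rates, unbiased rounding to adjacent grid values, and a bounded convex feasible region containing the grid points around each iterate. In this paper, we give a simpler proof of their theorem, with the optimal constant $1/2$ in place of $2$. Rounding never reverses a step and lengthens it by at most $\epsilon$ per coordinate, so the progress in each round is bounded below by a *linear* function of the random step. No rounding probability or variance has to be computed.

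## 1 Introduction

When a model has billions of coefficients, each bit spent on a coefficient is expensive. Sculley, Golovin, and Young [6] proposed keeping the weight vector on the grid $(\epsilon\mathbb{Z})^d$ during training, and returning to the grid after each gradient step by randomized rounding. Their main result, Theorem 4.1 of [6], bounds the expected regret of this method on convex costs. It is the bound of Zinkevich [9] plus $2\epsilon\|\nabla c\|_1T$, provided that the rounding is unbiased and the grid points around each iterate are feasible.

The difficulty is that the learning rate $\eta$ may be far smaller than $\epsilon$. Charging each rounding its worst-case squared error costs order $\epsilon^2/\eta$ per coordinate per round, which blows up as $\eta$ shrinks. Earlier proofs avoid this by isolating the rounding error and estimating it from the probabilities of rounding up and down.

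In this paper, we do not isolate the rounding error. We look at the step $s$ actually taken. Each coordinate $s_i$ lies between $0$ and a number $m_i$ that is known before the rounding, so $s\cdot s\le s\cdot m$ for every outcome. This removes the only nonlinear term from the usual analysis of gradient descent, and unbiasedness does the rest. The whole proof is in Section 4.3, and it relies on no earlier lemma or regret bound.

## 2 Related Work: Analyses of Rounded Gradient Descent

The original proof [6] adds an excess-regret term to Zinkevich's analysis. To bound that term, it sorts the coordinates by whether they share a grid cell with the comparator, and splits each class into two further cases. Golovin *et al.* [2] later gave a cleaner analysis for box constraints that also allows adaptive costs. It uses the worst-case rounding variance and requires the grid spacing to be at most a constant times the learning rate, so it proves a different bound.

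The closest work, and the simplest earlier route to the theorem that we know, is that of Li *et al.* [4]. Their Lemma 1 writes out the two-point distribution of the rounding error and bounds its variance in terms of the step length. They state their results for stochastic optimization, but the argument adapts to regret and already yields the constant $1/2$. We therefore claim the proof as our contribution, and not the constant. Li and De Sa [5] give dimension-free bounds using $\ell_1$ quantities. More recent work studies the stability [7] and hitting times [3] of the rounded iteration.

Our ingredients are elementary and have precedents. The squared-distance potential and its telescoping are from Zinkevich [9]. Bounding the square of a bounded random variable by a linear function of it is the device behind the Bhatia–Davis inequality [1]. The direction of rounded updates is examined by Xia *et al.* [8] in their analysis of smooth objectives. What we add is the observation that applying this device to the whole step, with $0$ as one endpoint, replaces the analysis of the rounding error.

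## 3 Preliminaries

We keep the notation of [6]. Unsubscripted norms are Euclidean. The feasible region $F\subset\mathbb{R}^d$ is compact and convex, with diameter $\|F\|$, and $\mathrm{Proj}$ is Euclidean projection onto $F$. The convex costs $c^1,\dots,c^T$ are fixed in advance. In round $t$ the algorithm plays $\hat\beta^t$ and sees a gradient or subgradient $g^t$ of $c^t$ at that point, with $\|g^t\|\le\|\nabla c\|$ and $\|g^t\|_1\le\|\nabla c\|_1$. Its regret is

$$\mathrm{regret}(T)=\sum_{t=1}^T c^t(\hat\beta^t)-\min_{\beta\in F}\sum_{t=1}^T c^t(\beta).$$

The learning rates are deterministic and satisfy $\eta_1\ge\dots\ge\eta_T>0$. Monotonicity is implicit in [6], through its use of Zinkevich's analysis. We put $\eta_0=\eta_1$, and use $\mathrm{sign}(0)=0$.

## 4 Regret on a Discrete Set

### 4.1 The Rounded Update

The algorithm starts at a grid point $\hat\beta^1\in F$. After round $t$ it computes

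$$\beta^{t+1}=\mathrm{Proj}\left(\hat\beta^t-\eta_tg^t\right),$$

and obtains $\hat\beta^{t+1}$ by replacing each coordinate $v$ of $\beta^{t+1}$ with $\epsilon\lfloor v/\epsilon\rfloor$ or $\epsilon\lceil v/\epsilon\rceil$. The choice is unbiased: given the past, $\hat\beta^{t+1}$ has mean $\beta^{t+1}$. This is the rounding scheme of [6, Section 4.1]. We do not need the coordinates to be rounded independently.

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *In the setting above, suppose that $F$ contains all grid points in the box $\beta^t+[-\epsilon,\epsilon]^d$, for every $\beta^t$ that the algorithm computes. Then*

$$\mathbf{E}[\mathrm{regret}(T)]\le\frac{\|F\|^2}{2\eta_T}+\frac{\|\nabla c\|^2}{2}\sum_{t=1}^T\eta_t+\frac{\epsilon}{2}\,\|\nabla c\|_1\,T.$$

*In particular, $\eta_t=1/\sqrt t$ gives $\mathbf{E}[\mathrm{regret}(T)]\le\left(\tfrac12\|F\|^2+\|\nabla c\|^2\right)\sqrt T+\tfrac{\epsilon}{2}\|\nabla c\|_1T$.*

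This implies both bounds of [6, Theorem 4.1], under the same hypotheses.

The constant $1/2$ cannot be lowered, as a slight variant of the example in [6] shows. Take $F=[-\epsilon,2\epsilon]$, $c^t(\beta)=|\beta-\epsilon/2|$, $\hat\beta^1=0$, and $\eta_t=\epsilon/\sqrt t$. Every $\beta^t$ lies in $[0,\epsilon]$, so the hypothesis holds and the algorithm plays only $0$ and $\epsilon$. Its regret is exactly $\epsilon T/2$, while $\|\nabla c\|_1=1$ and the first two terms of the bound are $O(\epsilon\sqrt T)$.

### 4.3 Proof of Theorem 4.1

Fix $\beta^*\in F$, and let $h_t=\|F\|^2-\|\hat\beta^t-\beta^*\|^2$. The played points are feasible, so $0\le h_t\le\|F\|^2$.

**The step.** The grid points in the box around $\beta^{t+1}$ surround it strictly in every coordinate, so $\beta^{t+1}$ is interior to the convex set $F$. A point outside $F$ projects to the boundary, and hence $\beta^{t+1}=\hat\beta^t-\eta_tg^t$. Put

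$$s=\hat\beta^t-\hat\beta^{t+1},\qquad m=\eta_tg^t+\epsilon\,\mathrm{sign}(g^t).$$

Rounding cannot carry coordinate $i$ back across the grid value $\hat\beta^t_i$, and it changes that coordinate by at most $\epsilon$. So $s_i$ lies between $0$ and $m_i$, which gives $s_i^2\le s_im_i$. For every outcome of the rounding, therefore,

$$h_{t+1}-h_t\;=\;2s\cdot(\hat\beta^t-\beta^*)-s\cdot s\;\ge\;s\cdot\left(2(\hat\beta^t-\beta^*)-m\right).\tag{1}$$

**The expectation.** Let $\mathbf{E}_t$ denote expectation given everything before this rounding. The right side of (1) is linear in $s$, and $\mathbf{E}_t[s]=\eta_tg^t$. Apply $\mathbf{E}_t$ to (1) and divide by $2\eta_t$. By the convexity of $c^t$,

$$c^t(\hat\beta^t)-c^t(\beta^*)\;\le\;g^t\cdot(\hat\beta^t-\beta^*)\;\le\;\frac{\mathbf{E}_t[h_{t+1}-h_t]}{2\eta_t}+\frac{g^t\cdot m}{2},\tag{2}$$

where $g^t\cdot m=\eta_t\|g^t\|^2+\epsilon\|g^t\|_1\le\eta_t\|\nabla c\|^2+\epsilon\|\nabla c\|_1$.

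**The sum.** Since $h_t\ge0$ and $\eta_t\le\eta_{t-1}$,

$$\sum_{t=1}^T\frac{h_{t+1}-h_t}{2\eta_t}\;\le\;\sum_{t=1}^T\left(\frac{h_{t+1}}{2\eta_t}-\frac{h_t}{2\eta_{t-1}}\right)\;\le\;\frac{\|F\|^2}{2\eta_T}.$$

Take expectations in (2), sum over $t$, and let $\beta^*$ minimize the total cost. This proves the first bound. The second follows from $\sum_{t\le T}1/\sqrt t\le2\sqrt T$. $\square$

### 4.4 Comparison with Earlier Proofs

With $m=\eta_tg^t$ and no rounding, the argument above is the ordinary proof for online gradient descent. The entire cost of handling the rounding is the remark that $s_i$ lies between $0$ and $m_i$. This takes the place of Lemma A.2 of [6], with its change of coordinates and four cases.

The route through [4] is also short, but it has four further steps:

1. Split the update into an exact step and an error, and cancel the cross term.
2. Write the error's two values and their probabilities in terms of a fractional part $q$.
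3. Compute the variance $\epsilon^2q(1-q)$.
4. Compare $\min\{q,1-q\}$ with $\eta_t|g^t_i|/\epsilon$.

Our proof reaches the same one-round estimate with none of these. It uses only the range of the step and its mean, and never uses that a rounded coordinate takes just two values.

## 5 Rounding at the Boundary

The hypothesis of Theorem 4.1 keeps the iterates inside $F$, so the projection never acts. The proof in [6] also works with the unprojected update, in its equation (2). In a fixed-point implementation, however, coefficients do reach the ends of the representable range and are clipped. Our argument covers this case too, although it is not needed for the theorem of [6].

**Theorem 5.1.** *In the setting of Sections 3 and 4.1, suppose only that, for every $\beta^t$ computed, $F$ contains each point obtained by replacing every coordinate $v$ of $\beta^t$ with $\epsilon\lfloor v/\epsilon\rfloor$ or $\epsilon\lceil v/\epsilon\rceil$. Then the bounds of Theorem 4.1 hold.*

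This hypothesis is automatic when $F$ is an axis-parallel box whose corners are grid points, as for the `Qn.m` encoding with clipping. The proof, in the Appendix, changes only the definition of $s$.

## A Appendix: Proofs

**Proof of Theorem 5.1**

The played points are still feasible, so $0\le h_t\le\|F\|^2$. Fix $t$, keep $m$ as before, and write

$$y=\hat\beta^t-\eta_tg^t,\qquad p=\mathrm{Proj}(y),\qquad r=\hat\beta^{t+1}-p,\qquad s=\eta_tg^t-r.$$

Unbiasedness gives $\mathbf{E}_t[s]=\eta_tg^t$.

We first show that in each coordinate, $r_i=0$ or $p_i=y_i$. If $p_i$ is a grid value, then $r_i=0$. Otherwise, the hypothesis and the convexity of $F$ allow us to move $p$ slightly in either direction along coordinate $i$ without leaving $F$. Since $p$ is the point of $F$ nearest to $y$, this forces $p_i=y_i$.

If $r_i=0$, then $s_i=\eta_tg^t_i$. If $p_i=y_i$, then $s_i=\hat\beta^t_i-\hat\beta^{t+1}_i$, where $\hat\beta^{t+1}_i$ is a rounding of $y_i$, exactly as in Section 4.3. Either way $s_i$ lies between $0$ and $m_i$.

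The same alternative gives $r\cdot(y-p)=0$. Since $\hat\beta^t-s=y+r$ and $\hat\beta^{t+1}=p+r$, it follows that

$$\|\hat\beta^t-s-\beta^*\|^2-\|\hat\beta^{t+1}-\beta^*\|^2=\|y-\beta^*\|^2-\|p-\beta^*\|^2\ge0,$$

because projection onto a closed convex set does not increase the distance to any point of that set. Thus (1) holds with its equality replaced by $\ge$, and the rest of Section 4.3 applies unchanged. $\square$
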